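\documentclass[a4paper]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem*{theorem}{Theorem}
\DeclareMathOperator{\trace}{Tr}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}

\title{Eigenvalues of Symmetric Non-normalized Discrete Trigonometric Transforms without Gauss Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The eigenvalues and multiplicities of the eight symmetric non-normalized discrete trigonometric transforms (DTT) were determined by Bagheri Bardi, Dakovi\'c, Yazdanpanah and Stankovi\'c. A short proof of their result, covering all eight types at once, is given here. A triangular change of basis shows that each transformation matrix of order $n$ has $\lceil n/2\rceil$ positive and $\lfloor n/2\rfloor$ negative eigenvalues, so no trace or Gauss sum has to be evaluated. The exceptional eigenvalues of the DCT$_{(1)}$, DCT$_{(5)}$ and DST$_{(8)}$ are obtained from the corner entries of the matrix through one quadratic equation.
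\end{abstract}

\begin{IEEEkeywords}
Discrete cosine transforms, discrete sine transforms, eigenvalues, law of inertia
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{D}{iscrete} cosine and sine transforms (DCT and DST) are standard tools of signal processing \cite{Strang,PM}. Those of types 1, 4, 5 and 8 have symmetric matrices. Table~\ref{tab-def} lists their non-normalized entries, with indices $k,l=0,\ldots,n-1$. Throughout, $\bA$ is any one of these eight matrices. Its order is $n\ge1$, with $n\ge2$ for the DCT$_{(1)}$.

DTT matrices whose square is a multiple of the identity were studied in \cite{PeiYeh,Tseng,PeiDing} through the discrete Fourier transform (DFT) and its offset versions. The non-normalized DCT$_{(1)}$, DCT$_{(5)}$ and DST$_{(8)}$ are in general not of this kind. Bagheri Bardi, Dakovi\'c, Yazdanpanah and Stankovi\'c \cite{BDYS} found the spectra of all eight types, and theirs is the only proof of the full result that we know. It computes eight squares separately, derives eight traces from Gauss's evaluation of the quadratic Gauss sum, and analyzes explicit invariant planes chosen according to the type and, for the DCT$_{(1)}$, the parity of $n$.

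For the DFT itself, it has long been known that the multiplicities can be found without assuming Gauss's evaluation. Schur \cite{Schur} used a Vandermonde determinant (see \cite{Medrano} for a recent account), and McClellan and Parks \cite{MP} used Chebyshev systems to construct enough independent eigenvectors. Later constructions of eigenvectors are given in \cite{KK,CY}.

Our aim is to prove the result of \cite{BDYS} by one elementary argument. One identity replaces the eight squares, one count of signs replaces the eight traces together with Gauss's theorem, and one quadratic equation replaces the separate computations in invariant planes. Apart from the spectral theorem, the only result quoted is Sylvester's law of inertia.

Several ingredients come from earlier work. The identity for the square is the classical orthogonality of the DTT, and the description of their rows by Chebyshev polynomials is also known \cite{Strang,PM}; both are proved below. The count of signs applies the classical rule of reading inertia from pivots, and is close in spirit to \cite{Schur,MP}. The idea of splitting off a small invariant subspace, on whose complement $\bA^2$ is scalar, is taken from \cite{BDYS}.

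Section~\ref{sec-results} states the result. The square and the inertia of $\bA$ are found in Sections~\ref{sec-square} and~\ref{sec-inertia}, and Section~\ref{sec-proofs} combines them.

\begin{table}[tb]
\centering
\caption{The eight transforms and their parameters}
\label{tab-def}
\renewcommand{\arraystretch}{1.7}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{llcccc}
\toprule
Type & Entry $A_{kl}$ & $f$ & $a$ & $L$ & Boundary nodes\\
\midrule
DCT$_{(1)}$ & $\cos\frac{kl\pi}{n-1}$ & $\cos$ & $0$ & $n-1$ & $0,\ L$\\
DCT$_{(4)}$ & $\cos\frac{(2k+1)(2l+1)\pi}{4n}$ & $\cos$ & $\frac12$ & $n$ & none\\
DCT$_{(5)}$ & $\cos\frac{2kl\pi}{2n-1}$ & $\cos$ & $0$ & $n-\frac12$ & $0$\\
DCT$_{(8)}$ & $\cos\frac{(2k+1)(2l+1)\pi}{4n+2}$ & $\cos$ & $\frac12$ & $n+\frac12$ & none\\
DST$_{(1)}$ & $\sin\frac{(k+1)(l+1)\pi}{n+1}$ & $\sin$ & $1$ & $n+1$ & none\\
DST$_{(4)}$ & $\sin\frac{(2k+1)(2l+1)\pi}{4n}$ & $\sin$ & $\frac12$ & $n$ & none\\
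DST$_{(5)}$ & $\sin\frac{2(k+1)(l+1)\pi}{2n+1}$ & $\sin$ & $1$ & $n+\frac12$ & none\\
DST$_{(8)}$ & $\sin\frac{(2k+1)(2l+1)\pi}{4n-2}$ & $\sin$ & $\frac12$ & $n-\frac12$ & $L$\\
\bottomrule
\end{tabular}
\end{table}

\section{Results}
\label{sec-results}

With $f$, $a$ and $L$ as in Table~\ref{tab-def}, all eight definitions read
\[
A_{kl}=K(x_k,x_l),\quad K(x,y)=f\Big(\frac{\pi xy}{L}\Big),\quad x_k=a+k.
\]
The \emph{nodes} $x_0,\ldots,x_{n-1}$ lie in $[0,L]$. A node equal to $0$ or $L$ is a \emph{boundary node}. Let $r\in\{0,1,2\}$ be the number of boundary nodes, and let $\bB$ be the corresponding $r\times r$ principal submatrix of $\bA$. It is empty except for the DCT$_{(5)}$, DST$_{(8)}$ and DCT$_{(1)}$, where it equals, respectively,
\begin{equation}
\label{eq-B}
[\,1\,],\qquad [\,(-1)^{n-1}\,],\qquad
\begin{bmatrix}1&1\\1&(-1)^{n-1}\end{bmatrix}.
\end{equation}
Denote the eigenvalues of $\bB$ by $\mu_1,\ldots,\mu_r$. For the last matrix they are $0$ and $2$ when $n$ is odd, and $\pm\sqrt2$ when $n$ is even. Put $\sigma=\sqrt{L/2}$.

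\begin{theorem}
For each matrix in Table~\ref{tab-def},
\begin{multline}
\label{eq-main}
\det(\lambda\bI-\bA)=(\lambda-\sigma)^{\lceil n/2\rceil-r}\,(\lambda+\sigma)^{\lfloor n/2\rfloor-r}\\
\times\prod_{j=1}^{r}\Big(\lambda^2-\frac{\mu_j}{2}\lambda-L\Big).
\end{multline}
If $n\ge2r$, the $2r$ roots
\begin{equation}
\label{eq-roots}
\lambda_j^{\pm}=\frac{\mu_j}{4}\pm\sqrt{L+\frac{\mu_j^2}{16}}
\end{equation}
of the quadratic factors differ from each other and from $\pm\sigma$, so they are simple eigenvalues.
\end{theorem}

Substituting $L$ and $\mu_j$ gives Table~\ref{tab-ev}, which is the content of Tables II and III of \cite{BDYS}. Only four matrices have $n<2r$: the DCT$_{(5)}$ and DST$_{(8)}$ of order 1, and the DCT$_{(1)}$ of orders 2 and 3. For these, each factor with exponent $-1$ in \eqref{eq-main} cancels against a factor of one of the quadratics.

\begin{table*}[t]
\centering
\caption{Eigenvalues and multiplicities for $n\ge 2r$ (multiplicity zero means that the value does not occur)}
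\label{tab-ev}
\renewcommand{\arraystretch}{1.8}
\begin{tabular}{lcccl}
\toprule
Type & $\sigma$ & Mult.\ of $\sigma$ & Mult.\ of $-\sigma$ & Further eigenvalues, all simple\\
\midrule
DCT$_{(4)}$, DST$_{(4)}$ & $\sqrt{n/2}$ & $\lceil n/2\rceil$ & $\lfloor n/2\rfloor$ & none\\
DCT$_{(8)}$, DST$_{(5)}$ & $\sqrt{(2n+1)/4}$ & $\lceil n/2\rceil$ & $\lfloor n/2\rfloor$ & none\\
DST$_{(1)}$ & $\sqrt{(n+1)/2}$ & $\lceil n/2\rceil$ & $\lfloor n/2\rfloor$ & none\\
DCT$_{(5)}$, $n\ge2$ & $\sqrt{(2n-1)/4}$ & $\lceil n/2\rceil-1$ & $\lfloor n/2\rfloor-1$ & $\frac14\pm\sqrt{n-\frac7{16}}$\\
DST$_{(8)}$, $n\ge2$ & $\sqrt{(2n-1)/4}$ & $\lceil n/2\rceil-1$ & $\lfloor n/2\rfloor-1$ & $-\frac{(-1)^n}{4}\pm\sqrt{n-\frac7{16}}$\\
DCT$_{(1)}$, odd $n\ge5$ & $\sqrt{(n-1)/2}$ & $(n-3)/2$ & $(n-5)/2$ & $\pm\sqrt{n-1}$,\quad $\frac12\pm\sqrt{n-\frac34}$\\
DCT$_{(1)}$, even $n\ge4$ & $\sqrt{(n-1)/2}$ & $n/2-2$ & $n/2-2$ & $\frac{\sqrt2}{4}\pm\sqrt{n-\frac78}$,\quad $-\frac{\sqrt2}{4}\pm\sqrt{n-\frac78}$\\
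\bottomrule
\end{tabular}
\end{table*}

\section{Square of transformation matrix}
\label{sec-square}

Let $\bE$ be the diagonal matrix with $E_{kk}=1$ if $x_k$ is a boundary node and $E_{kk}=0$ otherwise. We prove that $\bA(2\bI-\bE)\bA=L(\bI+\bE)$, that is,
\begin{equation}
\label{eq-square}
\bA^2=\frac L2(\bI+\bE)+\frac12\bA\bE\bA .
\end{equation}

The set $\Lambda=a+\mathbb{Z}$ is symmetric about $0$, and all its points in $(0,L)$ are nodes. Suppose that an endpoint $y\in\{0,L\}$ lies in $\Lambda$. Since $K(x,0)=f(0)$ and $K(x,L)=f(\pi x)$, Table~\ref{tab-def} shows that, for all $x\in\Lambda$,
\begin{equation}
\label{eq-end}
|K(x,y)|=\begin{cases}1&\text{if $y$ is a node,}\\0&\text{otherwise.}\end{cases}
\end{equation}

Fix $k$ and $l$. Let $S$ be the sum, over the $2L$ points $y\in\Lambda\cap(-L,L]$, of
\begin{multline*}
K(x_k,y)K(y,x_l)\\
=\frac12\cos\frac{\pi(x_k-x_l)y}{L}\pm\frac12\cos\frac{\pi(x_k+x_l)y}{L},
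\end{multline*}
where the sign is $+$ for $f=\cos$ and $-$ for $f=\sin$. This function is even in $y$. Pairing $y$ with $-y$ counts each interior node twice and each boundary node once, and any other endpoint contributes zero by \eqref{eq-end}. Hence $S$ is the $(k,l)$ entry of $\bA(2\bI-\bE)\bA$.

The numbers $x_k\pm x_l$ are integers. For an integer $m$ not divisible by $2L$, the geometric sum of $e^{i\pi my/L}$ over our $2L$ points is zero. This determines $S$:
\begin{itemize}
\item If $k\ne l$, then $0<|x_k\pm x_l|<2L$, so $S=0$.
\item If $k=l$ and $0<x_k<L$, only the first cosine contributes, so $S=L$.
\item If $k=l$ and $x_k$ is a boundary node, every summand is $1$ by \eqref{eq-end}, so $S=2L$.
\end{itemize}
These are the entries of $L(\bI+\bE)$, and \eqref{eq-square} is proved.

\section{Inertia of transformation matrix}
\label{sec-inertia}

We prove that \emph{$\bA$ has $\lceil n/2\rceil$ positive and $\lfloor n/2\rfloor$ negative eigenvalues}, counted with multiplicity. Sylvester's law of inertia \cite[Sec.~4.5]{HJ} states that, for real symmetric $\bA$ and real invertible $\bM$, these two counts are the same for $\bA$ and $\bM\bA\bM^T$.

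Put $\theta_l=\pi x_l/L$ and $t_l=2\cos\theta_l$. The angles increase within $[0,\pi]$, so $t_0>t_1>\cdots>t_{n-1}$. By the addition formulas,
\[
A_{kl}=f\big((a+k)\theta_l\big)=f(a\theta_l)\,p_k(t_l),
\]
where $p_0=1$, $p_{k+1}(t)=t\,p_k(t)-p_{k-1}(t)$, and $p_1$ is given by
\[
\begin{array}{c|cccc}
f(a\theta)&1&\cos(\theta/2)&\sin(\theta/2)&\sin\theta\\ \hline
p_1(t)&t/2&t-1&t+1&t
\end{array}
\]
Thus $p_k$ has degree $k$ and a positive leading coefficient. Also $f(a\theta_l)>0$, because the four functions above are positive on $(0,\pi)$ and, by \eqref{eq-end}, do not vanish at a boundary node.

For $0\le k<n$, expand
\[
\prod_{j<k}(t-t_j)=\sum_{j\le k}M_{kj}\,p_j(t),
\]
the empty product being $1$. This defines a lower triangular matrix $\bM$ with positive diagonal, and
\[
(\bM\bA)_{kl}=f(a\theta_l)\prod_{j<k}(t_l-t_j).
\]
The right side is zero for $l<k$ and has sign $(-1)^k$ for $l=k$. Therefore $(\bM\bA)\bM^T$ is a product of upper triangular matrices, and its diagonal signs are $+,-,+,\ldots$ Being symmetric as well as triangular, it is diagonal. Sylvester's law now gives the claim.

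\section{Proof for DTT eigenvalues and their multiplicities}
\label{sec-proofs}

\subsection{All types, $n\ge 2r$ case}

First note that
\begin{equation}
\label{eq-gap}
\mu_j^2<2L\qquad(j=1,\ldots,r).
\end{equation}
Indeed, by \eqref{eq-B}, we have $\mu_j^2=1<3\le2L$ if $r=1$, and $\mu_j^2\le4<6\le2L$ if $r=2$.

Take an eigenvector of $\bB$ for $\mu_j$ and extend it by zeros at the interior nodes to a vector $\bu_j\in\mathbb{R}^n$. Then $\bE\bu_j=\bu_j$ and $\bE\bA\bu_j=\mu_j\bu_j$, so \eqref{eq-square} gives
\begin{equation}
\label{eq-plane}
\bA^2\bu_j=L\bu_j+\frac{\mu_j}{2}\bA\bu_j .
\end{equation}
If $\bA\bu_j$ were a multiple of $\bu_j$, applying $\bE$ would give $\bA\bu_j=\mu_j\bu_j$. Then \eqref{eq-plane} would give $\mu_j^2=2L$, contrary to \eqref{eq-gap}. So $\bu_j$ and $\bA\bu_j$ span an invariant plane, on which $\bA$ has characteristic polynomial $\lambda^2-\frac{\mu_j}{2}\lambda-L$. Its roots \eqref{eq-roots} have product $-L$, so one is positive and one is negative.

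Either root $\lambda$ determines $\mu_j=2(\lambda-L/\lambda)$. As the $\mu_j$ are distinct, so are all $2r$ roots, and the sum $\mathcal{V}$ of the $r$ planes has dimension $2r$. (For $r=0$, $\mathcal{V}=\{\mathbf 0\}$.) No root equals $\pm\sigma$, since that would again give $\mu_j^2=2L$.

Because $\bA$ is symmetric, $\mathcal{V}^\perp$ is invariant too. For $\bv\in\mathcal{V}^\perp$, both $\bv$ and $\bA\bv$ are orthogonal to the $\bu_j$, which span the range of $\bE$. Hence $\bE\bv=\bE\bA\bv=\mathbf 0$, and \eqref{eq-square} becomes
\[
\bA^2\bv=\sigma^2\bv .
\]
Every eigenvalue on $\mathcal{V}^\perp$ is therefore $\sigma$ or $-\sigma$. The subspace $\mathcal{V}$ accounts for exactly $r$ eigenvalues of each sign. By Section~\ref{sec-inertia}, $\sigma$ has multiplicity $\lceil n/2\rceil-r$ and $-\sigma$ has multiplicity $\lfloor n/2\rfloor-r$. This proves the theorem for $n\ge2r$.

\subsection{The four matrices with $n<2r$}

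The DCT$_{(5)}$ and DST$_{(8)}$ of order 1 have $\bA=[\,1\,]$ and $\sigma=\frac12$, and the quadratic in \eqref{eq-main} is $(\lambda-1)(\lambda+\sigma)$. The DCT$_{(1)}$ matrices of orders 2 and 3 are
\[
\begin{bmatrix}1&1\\1&-1\end{bmatrix},\qquad
\begin{bmatrix}1&1&1\\1&0&-1\\1&-1&1\end{bmatrix},
\]
with $\sigma=1/\sqrt2$ and $\sigma=1$. Their characteristic polynomials are $\lambda^2-2$ and $(\lambda^2-2)(\lambda-2)$. The products of the quadratics in \eqref{eq-main} are $(\lambda^2-2)(\lambda^2-\sigma^2)$ and $(\lambda^2-2)(\lambda-2)(\lambda+\sigma)$. In each case \eqref{eq-main} holds after cancellation, which completes the proof.\hfill$\square$

\section{Conclusion}

The spectra of the eight symmetric non-normalized DTT follow from the identity \eqref{eq-square} and a count of signs. The proof also supplies eigenvectors for the exceptional eigenvalues: for $n\ge2r$, \eqref{eq-plane} shows that $\bA\bu_j-\lambda_j^{\mp}\bu_j$ is an eigenvector for $\lambda_j^{\pm}$. Finally, the eight trace formulas, which \cite{BDYS} derives from Gauss sums in order to find the multiplicities, now come as a consequence. Summing the roots of \eqref{eq-main} gives
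\[
\trace\bA=\frac12\trace\bB+
\begin{cases}0&\text{for even }n,\\ \sqrt{L/2}&\text{for odd }n,\end{cases}
\]
where $\trace\bB=0$ if $r=0$.

\end{document}
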